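# A Direct Proof of the Minimax-Regret Characterisation for Interval-Observed Outcomes

Claude

*Autonomous unpublished manuscript*

JEL classification: C44, C21.

## Abstract

A decision maker must pick one of two treatments using a finite sample in which each outcome is known only to lie in an interval, of width at most $h_0$ in the control arm and $h_1$ in the treatment arm. Pavlov (2026) solves the minimax regret problem in this setting: in closed form when $h_0+h_1\ge 1$, and through a finite-dimensional program otherwise. That proof passes through two auxiliary decision problems. We give a short, self-contained proof of both results that stays in the original problem. For wide intervals, we take the expectation of one inequality about the unobserved outcomes. For narrow intervals, we evaluate two finite sums. The same methods improve the bound on the excess regret of the plug-in rule from order $N^{-1/2}$ to order $N^{-1}$ for fixed $h_0+h_1>0$. They also cover reports that miss the outcome with bounded probability.

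## Introduction

Bracketed survey answers, censored durations and rounded measurements all locate an outcome in an interval without revealing it. A decision maker who assigns treatment from such data faces sampling error, together with an ambiguity that no sample size removes.

Pavlov (2026) characterises finite-sample minimax regret for this problem when outcomes lie in $[0,1]$ and interval widths are bounded by $h_0$ and $h_1$. The main result has two halves. If $h_0+h_1\ge1$, an explicit rule is optimal and the value is $(h_0+h_1)/4$ (Theorem 3.7 there). If $h_0+h_1<1$, the value and an optimal rule come from a minimisation over matrices (Theorem 3.12 there). The proof shows that the problem is equivalent to one with reports of maximal width, and that this is in turn equivalent to one with Bernoulli reports. Each equivalence requires moving states and rules in both directions. A symmetrisation lemma and a Lipschitz estimate complete the argument.

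This paper proves both halves, for the same rules and with no added assumption, without establishing either equivalence. The saving comes from one observation. To bound the regret of a proposed rule in a given state, one need not construct a simpler state with the same treatment effect. An inequality for the treatment effect is enough, and the reports supply one. For the matching lower bounds, a single family of states serves at every width.

Section 1 states the problem. Section 2 begins with the only lemma we need. It then treats the plug-in rule (Theorem 2.2), wide intervals (Theorem 2.3) and narrow intervals (Theorem 2.5). The last two make up the main result, and each depends on the lemma alone. Section 3 allows outcomes to fall outside their intervals. The proofs are in Appendix A and invoke no result from the treatment choice literature.

## Related literature

Minimax regret treatment choice from sample data was developed by Manski (2004) within the framework of Wald (1950). For exactly observed outcomes, Schlag (2006) and Stoye (2009) obtain finite-sample solutions by coarsening, which replaces a bounded outcome by a Bernoulli variable with the same mean. Guggenberger and Huang (2025) combine coarsening with numerical methods to handle unequal sample sizes. The rule in Theorem 2.5 descends from this device.

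A second strand concerns partial identification. Manski (2007) derives the fractional allocation on which the plug-in rule is based. Stoye (2007, 2012) gives finite-sample results for missing outcomes and for experiments of limited validity. Yata (2021) and Montiel Olea, Qiu, and Stoye (2026) study Gaussian experiments.

The closest work is Pavlov (2026), which contains the only earlier proof of the main result that we know of. The model, the three rules, the enlargement (2.1), the two-point reports (2.4) and the use of observationally equivalent states all come from that paper. So do two computations that we reuse. Its proof of Corollary 3.8 averages a pointwise linear inequality for the plug-in rule, and its coarsening argument factors the expectation of a product. Our contribution is the direct argument that makes the reductions unnecessary, along with the sharper bound in Theorem 2.2 and the extension in Section 3. The quadratic majorisation used for Theorem 2.2 is a standard tool for mean–variance bounds, as in Scarf (1958).

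## 1 Formulation

Fix $h_0,h_1\in[0,1]$ and $N_0,N_1\ge1$, and put $H=h_0+h_1$. A state $s$ is a joint distribution of outcomes $Y_t$ and reported endpoints $(L_t,U_t)$, $t\in\{0,1\}$, such that

$$0\le L_t\le Y_t\le U_t\le1,\qquad U_t-L_t\le h_t\qquad\text{almost surely.}\tag{1.1}$$

There are $N_t$ draws $(Y_{t,i},L_{t,i},U_{t,i})$ from arm $t$, and all $N_0+N_1$ draws are independent. The decision maker sees only the list $W$ of reported intervals. A rule is a measurable function $\delta(W)\in[0,1]$, the probability of choosing treatment 1.

Write $\Delta=\mathbb E_s[Y_1-Y_0]$, $\pi=\mathbb E_s[\delta(W)]$ and $[z]_+=\max\{z,0\}$. Regret is the size of the treatment effect times the probability of choosing the worse arm:

$$R(\delta,s)=\max\{[\Delta]_+(1-\pi),\ [-\Delta]_+\,\pi\}.\tag{1.2}$$

The minimax value is $V=\inf_\delta\sup_sR(\delta,s)$, and a rule is minimax regret if it attains the infimum.

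A bar denotes a sample average within an arm. The proofs use

$$\widehat\Delta=\overline Y_1-\overline Y_0,$$

which the decision maker does not observe. Its mean is $\Delta$.

## 2 Restricted interval widths

### 2.1 Enlarged reports and two-point states

For each report define

$$X_t=\min\Big\{1-h_t,\ \max\Big\{0,\ \frac{L_t+U_t-h_t}{2}\Big\}\Big\},\qquad x_t=\frac{X_t}{1-h_t}\in[0,1],\tag{2.1}$$

with $x_t=0$ if $h_t=1$. For $p=(p_0,p_1)\in[0,1]^2$ and $\pi\in[0,1]$, let

$$\begin{aligned}b_+(p)&=[(1-h_1)p_1+h_1-(1-h_0)p_0]_+,\\ b_-(p)&=[(1-h_0)p_0+h_0-(1-h_1)p_1]_+,\end{aligned}\tag{2.2}$$

$$r(p,\pi)=\max\{b_+(p)(1-\pi),\ b_-(p)\,\pi\}.\tag{2.3}$$

Finally, let $\mathbb E_p$ denote expectation when the reports are independent and of the two-point form

$$L_{t,i}=(1-h_t)B_{t,i},\qquad U_{t,i}=L_{t,i}+h_t,\qquad B_{t,i}\sim\text{Bernoulli}(p_t).\tag{2.4}$$

**Lemma 2.1** (Regret bounds). *Let $\delta$ be any rule.*

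*(i) In every state $s$, $X_t\le Y_t\le X_t+h_t$ almost surely, and*

$$R(\delta,s)\le r\big(p,\mathbb E_s[\delta]\big)\qquad\text{for } p_t=\mathbb E_s[x_t].\tag{2.5}$$

*(ii) For every $p\in[0,1]^2$,*

$$\sup_sR(\delta,s)\ge r\big(p,\mathbb E_p[\delta]\big).\tag{2.6}$$

*In particular, $V\ge H/4$.*

### 2.2 A limiting minimax result

Put $\widehat a=\overline L_1-\overline U_0$ and $\widehat b=\overline U_1-\overline L_0$. The plug-in rule is

$$\widehat\delta(W)=\frac{[\widehat b]_+}{[\widehat b]_++[-\widehat a]_+},\tag{2.7}$$

with $\widehat\delta=1/2$ if $\widehat a=\widehat b=0$.

**Theorem 2.2** (Plug-in rule). *Let $\sigma=\frac12\sqrt{1/N_0+1/N_1}$. Then*

$$\frac H4\le V\le\sup_sR(\widehat\delta,s)\le\frac H4+\min\Big\{\frac\sigma2,\ \frac{\sigma^2}{4H}\Big\},\tag{2.8}$$

*where $\sigma^2/0=\infty$. Hence $V$ and the maximal regret of $\widehat\delta$ both tend to $H/4$ as $N_0,N_1\to\infty$.*

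**Comments.**

1. Theorem 3.4 of Pavlov (2026) has remainder $\sqrt2\,\sigma$, so it follows from (2.8). For fixed $H>0$, our remainder is of order $1/N_0+1/N_1$.

2. The earlier proof controls the errors of $\widehat a$ and $\widehat b$ jointly. Ours needs only the mean and variance of $\widehat\Delta$.

### 2.3 An explicit finite-sample characterisation when $h_0+h_1\ge1$

**Theorem 2.3** (Wide intervals; Pavlov 2026, Theorem 3.7). *If $H\ge1$, then $V=H/4$, and*

$$\boxed{\delta^*(W)=\frac12+\frac{\overline X_1-\overline X_0+(h_1-h_0)/2}{H}}\tag{2.9}$$

*is a well-defined minimax regret rule. More generally, a rule $\delta$ is minimax regret whenever, almost surely in every state,*

$$-H(1-\delta)\le\widehat\Delta\le H\delta.\tag{2.10}$$

**Comments.**

1. Condition (2.10) explains the value. Its expectation says that the advantage of either arm is at most $H$ times the probability of choosing that arm. Regret is therefore at most $H\pi(1-\pi)$.

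2. Unrestricted widths are the case $h_0=h_1=1$. There $\delta^*\equiv1/2$ and $V=1/2$, which is Theorem 2.1 of Pavlov (2026).

The plug-in rule also satisfies (2.10) when intervals are wide.

**Corollary 2.4** (Pavlov 2026, Corollary 3.8). *If $H\ge1$, then $\widehat\delta$ is minimax regret.*

### 2.4 An implicit finite-sample characterisation when $h_0+h_1<1$

Let $\mathbf d=(d_{jk})$ range over matrices with entries in $[0,1]$, indexed by $0\le j\le N_0$ and $0\le k\le N_1$. With $\beta_{n,j}(z)=\binom njz^j(1-z)^{n-j}$, define

$$D_{\mathbf d}(p)=\sum_{j,k}d_{jk}\,\beta_{N_0,j}(p_0)\,\beta_{N_1,k}(p_1).\tag{2.11}$$

To each matrix associate a function of the sample:

$$\delta_{\mathbf d}(W)=\sum_{j,k}d_{jk}\,q_{0,j}\,q_{1,k},\qquad q_{t,j}=\sum_{\substack{I\subseteq\{1,\dots,N_t\}\\|I|=j}}\ \prod_{i\in I}x_{t,i}\prod_{i\notin I}(1-x_{t,i}).\tag{2.12}$$

**Theorem 2.5** (Narrow intervals; Pavlov 2026, Theorem 3.12). *For $H<1$, and indeed for all $h_0,h_1\in[0,1]$,*

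$$\boxed{V=\min_{\mathbf d}\ \max_{p\in[0,1]^2}\ \max\big\{b_+(p)[1-D_{\mathbf d}(p)],\ b_-(p)D_{\mathbf d}(p)\big\}.}\tag{2.13}$$

*The minimum is attained. For every minimiser $\mathbf d^*$, the function $\delta_{\mathbf d^*}$ is a well-defined minimax regret rule.*

**Comments.**

1. The proof meets the polynomial (2.11) twice. It is the expectation of the particular rule $\delta_{\mathbf d}$ in an arbitrary state. It is also, for a suitable $\mathbf d$, the expectation of an arbitrary rule under the particular reports (2.4). Inequalities (2.5) and (2.6) then match.

2. The earlier proof rests on Lemmas 3.5, 3.6, 3.10 and 3.11 and Corollaries A.1 and A.2 of Pavlov (2026). The equality of values asserted in Lemmas 3.6 and 3.10 is now a consequence of the proof. Our lower bound uses only states with reports (2.4), so every class of states containing these has value $V$.

## 3 Outcomes outside the reported intervals

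Pavlov (2026) suggests as future work a model in which a report may miss its outcome. Since the proof of Theorem 2.5 involves the outcomes only through (2.5) and (2.6), it carries over to such a model.

Fix $\varepsilon_0,\varepsilon_1\in[0,1]$. Keep $Y_t\in[0,1]$ and the restrictions on the endpoints in (1.1), but require only $\mathbb P_s(Y_t\notin[L_t,U_t])\le\varepsilon_t$. Put

$$m_t=(1-h_t)[p_t-\varepsilon_t]_+,\qquad M_t=1-(1-h_t)[1-p_t-\varepsilon_t]_+.$$

**Corollary 3.1** (Imperfect coverage). *Theorem 2.5 holds in this model with $b_+(p)=[M_1-m_0]_+$ and $b_-(p)=[M_0-m_1]_+$.*

## Conclusion

The finite-sample characterisation of Pavlov (2026) can be verified inside the original decision problem. Containment of the outcomes bounds the treatment effect, and two-point reports attain that bound. What remains is to compute assignment probabilities. Our argument does not solve (2.13) in closed form for general narrow widths, and we do not claim that the remainder in (2.8) is sharp. Both are natural questions for further work.

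## References

[1] Guggenberger, P., and Huang, J. (2025). On the numerical approximation of minimax regret rules via fictitious play. Working paper, arXiv:2503.10932.

[2] Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4), 1221–1246.

[3] Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139(1), 105–115.

[4] Montiel Olea, J. L., Qiu, C., and Stoye, J. (2026). Decision theory for treatment choice problems with partial identification. *Review of Economic Studies*, forthcoming. arXiv:2312.17623.

[5] Pavlov, N. (2026). Finite-sample minimax-regret treatment choice with interval-observed outcomes. Working paper, Penn State University, October 2026.

[6] Scarf, H. (1958). A min-max solution of an inventory problem. In K. J. Arrow, S. Karlin, and H. Scarf (eds.), *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

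[7] Schlag, K. H. (2006). ELEVEN: Tests needed for a recommendation. Working paper, European University Institute.

[8] Stoye, J. (2007). Minimax regret treatment choice with finite samples and missing outcome data. *Proceedings of the Fifth International Symposium on Imprecise Probability: Theories and Applications*, Prague.

[9] Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151(1), 70–81.

[10] Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics*, 166(1), 138–156.

[11] Wald, A. (1950). *Statistical Decision Functions*. Wiley.

[12] Yata, K. (2021). Optimal decision rules under partial identification. Working paper, arXiv:2111.04926.

## A Proofs

### A.1 Enlarged reports and two-point states

*Proof of Lemma 2.1.* (i) The number $(L_t+U_t-h_t)/2$ is the midpoint of $[U_t-h_t,L_t]$. Clipping it to $[0,1-h_t]$ keeps it in that interval, because $0\le L_t$ and $U_t-h_t\le1-h_t$. Hence

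$$X_t\le L_t\le Y_t\le U_t\le X_t+h_t.$$

Taking expectations, with $\mathbb E_s[X_t]=(1-h_t)p_t$, gives $[\pm\Delta]_+\le b_\pm(p)$. This proves (2.5).

(ii) Pair the reports (2.4) with the outcomes $(Y_0,Y_1)=(L_0,U_1)$, or with $(Y_0,Y_1)=(U_0,L_1)$. Both states have $\pi=\mathbb E_p[\delta]$. The first has $[\Delta]_+=b_+(p)$ and the second has $[-\Delta]_+=b_-(p)$, which proves (2.6). At $p=(\frac12,\frac12)$ we have $b_+=b_-=H/2$, so $r(p,\pi)\ge H/4$ for every $\pi$. □

### A.2 The limiting minimax result

*Proof of Theorem 2.2.* By Lemma 2.1(ii), only the last inequality in (2.8) needs proof. We have $\widehat\Delta\le\widehat b$ and $\widehat b-\widehat a\le H$ almost surely. It follows that

$$\widehat\Delta\le H\widehat\delta\qquad\text{whenever }\widehat\delta<1.\tag{A.1}$$

Indeed, this is clear if $\widehat b\le0$. If $\widehat b>0$ and $\widehat\delta<1$, then $\widehat a<0$, so $\widehat b=(\widehat b-\widehat a)\widehat\delta\le H\widehat\delta$.

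Exchanging the arms replaces $(\Delta,\widehat\Delta,\widehat\delta)$ by $(-\Delta,-\widehat\Delta,1-\widehat\delta)$, so assume $\Delta\ge0$. For any positive $K\ge H$,

$$4K\Delta(1-\widehat\delta)\le(K+\Delta-\widehat\Delta)^2.$$

If $\widehat\delta=1$, the left side vanishes. Otherwise (A.1) bounds it by $4\Delta(K-\widehat\Delta)$, and $4uv\le(u+v)^2$ applies. Taking expectations gives

$$4K\,R(\widehat\delta,s)\le K^2+\operatorname{Var}_s(\widehat\Delta)\le K^2+\sigma^2,$$

since the outcomes are independent and each has variance at most $1/4$. The choice $K=H+\sigma$ gives a remainder of at most $\sigma/2$. If $H>0$, the choice $K=H$ gives $\sigma^2/(4H)$. □

### A.3 The explicit finite-sample minimax result

*Proof of Theorem 2.3.* Taking expectations in (2.10) gives $\Delta\le H\pi$ and $-\Delta\le H(1-\pi)$. By (1.2) and Lemma 2.1(ii),

$$R(\delta,s)\le H\pi(1-\pi)\le H/4\le V.$$

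It remains to check that $\delta^*$ is a rule satisfying (2.10). By definition,

$$H\delta^*=\overline X_1+h_1-\overline X_0,\qquad H(1-\delta^*)=\overline X_0+h_0-\overline X_1.$$

Since $0\le\overline X_t\le1-h_t$, both quantities are at least $H-1\ge0$, so $\delta^*\in[0,1]$. By Lemma 2.1(i), the first is at least $\widehat\Delta$ and the second is at least $-\widehat\Delta$. □

*Proof of Corollary 2.4.* Since $\widehat\Delta\le1\le H$, the inequality in (A.1) also holds when $\widehat\delta=1$. Exchanging the arms gives the other half of (2.10). □

### A.4 The implicit finite-sample minimax result

*Proof of Theorem 2.5.* Let $F(\mathbf d)=\max_pr(p,D_{\mathbf d}(p))$, where the maximum exists by continuity. As a supremum of continuous functions of $\mathbf d$, $F$ is lower semicontinuous. It therefore attains its minimum on the compact cube of matrices.

*Upper bound.* The $q_{t,j}$ are continuous in $W$ and nonnegative, and $\sum_jq_{t,j}=\prod_i\big(x_{t,i}+(1-x_{t,i})\big)=1$. So $\delta_{\mathbf d}$ is a rule. Fix a state and put $p_t=\mathbb E_s[x_t]$. By independence, each of the $\binom{N_t}{j}$ products in $q_{t,j}$ has mean $p_t^j(1-p_t)^{N_t-j}$. The arms are also independent, so $\mathbb E_s[\delta_{\mathbf d}]=D_{\mathbf d}(p)$. Now (2.5) gives

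$$\sup_sR(\delta_{\mathbf d},s)\le F(\mathbf d).$$

*Lower bound.* Let $\delta$ be any rule. Under (2.4), the sample is a function of the binary string $(B_{t,i})$. There are $\binom{N_0}{j}\binom{N_1}{k}$ strings with $j$ ones in arm 0 and $k$ ones in arm 1, each of probability $p_0^j(1-p_0)^{N_0-j}p_1^k(1-p_1)^{N_1-k}$. Let $d_{jk}\in[0,1]$ be the average of $\delta(W)$ over these strings. Then $\mathbb E_p[\delta]=D_{\mathbf d}(p)$ for every $p$, and (2.6) gives

$$\sup_sR(\delta,s)\ge F(\mathbf d)\ge\min F.$$

For any minimiser $\mathbf d^*$, the two bounds yield $\min F\le V\le\sup_sR(\delta_{\mathbf d^*},s)\le\min F$. □

### A.5 Outcomes outside the reported intervals

*Proof of Corollary 3.1.* The new $b_\pm$ are continuous, so it suffices to check (2.5) and (2.6) for them. Let $C_t$ be the event $\{L_t\le Y_t\le U_t\}$. On $C_t$ we have $X_t\le Y_t\le X_t+h_t$ as before. Thus

$$Y_t\ge(1-h_t)x_t\mathbf 1_{C_t},\qquad 1-Y_t\ge(1-h_t)(1-x_t)\mathbf 1_{C_t}.$$

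Any random variable $\xi\in[0,1]$ satisfies $\mathbb E_s[\xi\mathbf 1_{C_t}]\ge[\mathbb E_s\xi-\varepsilon_t]_+$. Hence $m_t\le\mathbb E_s[Y_t]\le M_t$ at $p_t=\mathbb E_s[x_t]$, which gives (2.5).

Both bounds are attained under the reports (2.4). For $m_t$, set $Y_t=0$ on an event of probability $\min\{\varepsilon_t,p_t\}$ inside $\{B_t=1\}$, and $Y_t=L_t$ elsewhere. For $M_t$, set $Y_t=1$ on an event of probability $\min\{\varepsilon_t,1-p_t\}$ inside $\{B_t=0\}$, and $Y_t=U_t$ elsewhere. An independent uniform variable supplies such events. The states with mean outcomes $(m_0,M_1)$ and $(M_0,m_1)$ then give (2.6). □
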